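\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fL}{\mathfrak L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\HH}{\mathrm H}
\newcommand{\LL}{\mathrm L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dup}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}

\title[Tensor-sparsity under non-diagonal diffusion]{Tensor-Sparsity under Non-Diagonal Diffusion:\\ A Dichotomy for Neumann and Fokker--Planck Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

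\begin{document}

\begin{abstract}
Solutions of high-dimensional elliptic equations inherit tensor-sparsity from their data when the operator is a sum of operators in single variables. We determine what remains of this property for a constant non-diagonal diffusion matrix $A$. We consider natural boundary conditions on the $d$-fold product of a domain carrying a probability weight with discrete spectrum. This covers the Neumann problem on the cube and the elliptic operators of Fokker--Planck models for polymers. For uniformly elliptic $A$ and rank-one data in $\LL_2$, we bound the worst-case canonical rank needed for a fixed $\HH^1$ accuracy $\ve$ from above and below. Both bounds depend on $A$ only through the number of rows whose off-diagonal part is not small in the Euclidean norm. It follows that, along any uniformly elliptic sequence of matrices, this rank is either $d^{o(1)}$ for every $\ve$ or has a growth exponent in $d$ of exact order $\log(1/\ve)$. We also characterize the sequences for which it stays bounded. The lower bound, which rules out polynomial tractability, applies to the Rouse matrix as well. For a suitable well-conditioned dense matrix it holds in every fixed hierarchical tensor format.
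\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Smoothness alone rarely makes a function of many variables computable. Low-rank tensor methods rely on a different property, namely that the function is close to a short sum of products of low-dimensional factors. To justify such methods for a partial differential equation, one has to show that the solution inherits this property from the data.

Dahmen, DeVore, Grasedyck and S\"uli \cite{DDGS} proved regularity theorems of this kind for sums of elliptic operators that each act on one factor of a product domain. They also obtained complexity bounds that are polynomial in the dimension $d$ and in $1/\ve$, where $\ve$ is the accuracy. Their approach, like that of \cite{Gr} for matrices, uses the fact that the exponential of such an operator is a tensor product. This fails as soon as mixed derivatives are present, and \cite{DDGS} closes by asking under which circumstances solutions of
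\begin{equation}\label{model}
-\operatorname{div}(A\nabla u)+u=f
\end{equation}
are tensor-sparse when $A$ is not diagonal. The question bears directly on the application that motivated that work. In the Fokker--Planck equations of bead-spring chains, the springs are coupled through a non-diagonal matrix, and the equation is posed in a weighted space with natural boundary conditions \cite{FS}.

\emph{In this paper we answer the question for natural boundary conditions, as far as the dependence on $d$ is concerned. We identify the property of a uniformly elliptic matrix $A$ that governs the ranks of solutions, and we show that polynomial tractability fails even for very simple matrices.}

An elementary example suggests the opposite conclusion. Consider \eqref{model} on $\R^d$ or on the torus, with $A\ge\kappa^{-1}I$ and $\kappa\ge1$. If $Z_t$ is a centered Gaussian vector with covariance $2t(A-\kappa^{-1}I)$, then
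\begin{equation}\label{mc}
u=\int_0^\infty e^{-t}\,\E\big[(e^{t\Delta/\kappa}f)(\cdot+Z_t)\big]\dd t .
\end{equation}
When $f$ has rank one and $\|f\|_{\LL_2}\le1$, the function in brackets has rank one and $\HH^1$ norm at most $1+(\kappa/2et)^{1/2}$. Maurey's sampling argument \cite{Pi} then gives accuracy $\ve$ with rank $\lceil4\kappa\ve^{-2}\rceil$, for every $d$ and every such $A$.

Now replace the torus by the cube with the conormal Neumann condition. Let $A$ be block diagonal with blocks $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$, so that each variable is coupled to only one other variable. We shall prove that there are smooth rank-one data for which accuracy $\ve$ requires rank $d^{\,c\log(1/\ve)}$, whenever $\ve$ is small and $d\ge1/\ve$. No bound of the form $Cd^{q}\ve^{-q}$ can therefore hold.

After describing the setting in \S\ref{sec:setting}, we state our results in \S\ref{sec:results}. They are expressed through the counting function
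\begin{equation}\label{nA}
n_A(\delta):=\#\Big\{j:\ \sum_{i\ne j}a_{ij}^2\ge\delta^2\Big\},\qquad\delta>0.
\end{equation}
For uniformly elliptic $A$, the worst-case rank lies between $n_A(\delta)^{c(\delta)\log(1/\ve)}$ and $(1+n_A(\eta(\ve)))^{C\log(1/\ve)}$, up to factors that depend on $\ve$ and $\delta$ but not on $d$ or $A$. Neither the sparsity of $A$ nor the ranks of its off-diagonal blocks decide the matter.

The closest earlier results are upper bounds. Kressner and Uschmajew \cite{KU} balance the convergence of an iteration against the rank growth that it causes. For bounded operators with nearest-neighbor structure, this gives singular value decay independent of $d$; see also \cite{GMSU}. The ranks of diffusion operators themselves are related to the off-diagonal blocks of $A$ in \cite{KRS}. The adaptive solver of Bachmayr and Dahmen \cite{BD} treats Dirichlet problems with non-diagonal matrices, and its complexity analysis assumes that the solution is low-rank approximable. Upper bounds of the form $(d/\ve)^{C\log(1/\ve)}$ arise from iterations in other settings as well, for instance for neural networks in \cite{CLL}. Lower bounds for ranks are available for certain parametric problems \cite{BCD}. We know of no earlier superpolynomial lower bound for a constant diffusion matrix and rank-one data, and of no two-sided criterion in terms of $A$.

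The lower bounds are proved in \S\ref{sec:lower}. The solution is not known explicitly, so one has to exclude cancellation between the effects of different variables. We do this by combining the positivity of the resolvent with Jensen's inequality. The upper bounds are proved in \S\ref{sec:upper}. They use the iteration principle of \cite{KU}, but apply it to a modified operator, in which the weakly coupled variables are replaced by harmonic oscillators. This replacement is a quantitative version of the Holstein--Primakoff approximation from the theory of spin waves \cite{HP}. Some limitations are discussed in \S\ref{sec:concl}.

\section{The General Setting}\label{sec:setting}

\subsection{A class of elliptic problems}
Let $\Omega\subset\R^p$ be open and connected, and let $\mu=\varrho\dd x$ be a probability measure with $0<\varrho\in C^1(\Omega)$. We equip $D=\Omega^d$ with the product measure and write $\dup{\cdot,\cdot}$ and $\|\cdot\|_0$ for the inner product and norm of the real space $\LL_2=\LL_2(D)$. The space $\HH^1$ is the closure of the bounded $C^1$ functions with bounded gradient, in the norm $\|v\|_1^2=\|v\|_0^2+\|\nabla v\|_0^2$. \emph{We assume throughout that, for $d=1$, the embedding $\HH^1\subset\LL_2$ is compact.}

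For a symmetric positive definite matrix $A=(a_{ij})\in\R^{d\times d}$, put
\[
\fa(v,w):=\sum_{i,j=1}^da_{ij}\dup{\nabla_jv,\nabla_iw},
\]
where $\nabla_j$ is the gradient in $x_j\in\Omega$. We study the problem
\begin{equation}\label{pde}
\text{find $u\in\HH^1$ such that}\quad \fa(u,v)+\dup{u,v}=\dup{f,v}\quad\forall\,v\in\HH^1 .
\end{equation}
The uniform measure on $(0,1)$ gives the Neumann problem for \eqref{model}. The Gaussian measure gives the model with Hookean springs. The weight $\varrho\propto(1-|x|^2/b)^{b/2}$ on the ball of radius $\sqrt b$, with $b>2$, gives the FENE model studied in \cite{FS}.

We fix $\kappa\ge2$ and consider two classes of symmetric matrices of arbitrary size:
\begin{itemize}
\item $\cM_\kappa$ consists of the matrices with $\kappa^{-1}I\le A\le\kappa I$;
\item $\cM_\kappa'$ consists of the positive definite matrices $A\le\kappa I$ with at most $\kappa$ nonzero entries in each row.
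\end{itemize}
All constants may depend on $\mu$ and $\kappa$. They never depend on $d$, $A$ or $f$.

Let $\fL$ be the operator associated with $\fa$, and let $R_\sigma:=\sigma(\sigma+\fL)^{-1}$ for $\sigma\ge1$. Thus $u=R_1f$. Since $\fa$ is a Dirichlet form and $\fa(1,\cdot)=0$, the operator $R_\sigma$ is symmetric, preserves positivity and satisfies $R_\sigma1=1$. Hence there is a probability measure $\pi_\sigma$ on $D\times D$ such that, for bounded $v$ and $w$,
\begin{equation}\label{kernel}
\dup{w,R_\sigma v}=\int w(x)v(y)\dd\pi_\sigma(x,y);
\end{equation}
see \cite[\S1.4]{FOT}. By the resolvent identity, $R_1-\sigma^{-1}R_\sigma$ also preserves positivity, so that
\begin{equation}\label{dom}
\pi_1\ge\sigma^{-1}\pi_\sigma .
\end{equation}

\subsection{Spectral representations and functions of few variables}
Let $e_0=1,e_1,e_2,\dots$ be orthonormal eigenfunctions of the form $\int_\Omega\nabla v\cdot\nabla w\dd\mu$, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\dots\to\infty$. For $\nu\in\mathbb N_0^d$ put $e_\nu=\bigotimes_je_{\nu_j}$ and $\Lambda_\nu=1+\sum_j\lambda_{\nu_j}$. As in \cite{DDGS}, the norms
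\[
\|v\|_s^2=\sum_\nu\Lambda_\nu^s\dup{v,e_\nu}^2,\qquad s\in\R,
\]
define a scale $\HH^s$ that contains the two spaces above. We set $\fB e_\nu=\Lambda_\nu e_\nu$ and $\fA=I+\fL$. For $A\in\cM_\kappa$, the operator $\fB^{-1}\fA$ is self-adjoint on $\HH^1$, with spectrum in $[\kappa^{-1},\kappa]$.

For a finite-dimensional space $E\subset\HH^1(\Omega)$ containing the constants, let $X(E,N)$ be the span of the products $\prod_{j\in I}y_j(x_j)$ with $y_j\in E$ and $\#I\le N$. Functions in $X(E,N)$ need not satisfy the boundary condition. The next lemma is a substitute for it that is uniform in $d$.

\begin{lemma}\label{lem:reg}
For each $\theta>0$ there is $C=C(E,N,\theta)$ with the following property. If $\|A\|\le\kappa$ and $v\in X(E,N)$, then there is $y\in\LL_2$ such that $\|y\|_0\le C\|\nabla v\|_0$ and
\[
|\fa(v,w)-\dup{y,w}|\le\theta\|\nabla v\|_0\|\nabla w\|_0,\qquad w\in\HH^1 .
\]
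\end{lemma}

\begin{proof}
Let $F_i=\sum_ja_{ij}\nabla_jv$, so that $\sum_i\|F_i\|_0^2\le\kappa^2\|\nabla v\|_0^2$. As a function of $x_i$, the field $F_i$ lies in the finite-dimensional space $Z=E^p+\nabla E$. Choose a linear map $\Theta:Z\to C_c^1(\Omega)^p$ with $\|z-\Theta z\|_0\le\theta\kappa^{-1}\|z\|_0$. Define
\[
y_i:=-\varrho(x_i)^{-1}\operatorname{div}_i\big(\varrho(x_i)\Theta F_i\big),\qquad y:=\sum_iy_i,
\]
where $\Theta$ acts on the variable $x_i$. Integration by parts gives $\fa(v,w)-\dup{y,w}=\sum_i\dup{F_i-\Theta F_i,\nabla_iw}$, and the displayed estimate follows.

Each $y_i$ has mean zero in $x_i$ and is a sum of functions of at most $N+1$ variables. A given $e_\nu$ therefore occurs in the expansions of at most $N+1$ of the $y_i$. Consequently $\|y\|_0^2\le(N+1)\sum_i\|y_i\|_0^2\le C\sum_i\|F_i\|_0^2$.
\end{proof}

\section{Rank Bounds for Solutions}\label{sec:results}

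The \emph{rank} of $g$ is the least number of products $g_1\otimes\dots\otimes g_d$ whose sum is $g$. For $S\subset\{1,\dots,d\}$, let $\rank_Sg$ be the rank of $g$ as a function of the two variables $(x_j)_{j\in S}$ and $(x_j)_{j\notin S}$. Clearly $\rank_Sg\le\rank g$. The ranks of the tensor train and hierarchical formats are the numbers $\rank_Sg$, where $S$ runs through the nodes of a dimension tree.

For $0<\ve<1$, let $r_A(\ve)$ be the least $r$ with the following property: for every rank-one $f$ with $\|f\|_0\le1$, the solution of \eqref{pde} satisfies $\|u-g\|_1\le\ve$ for some $g$ of rank at most $r$. Taking $f=1$ shows that $r_A(\ve)\ge1$.

\subsection{A two-sided estimate}
Our main result compares $r_A$ with the counting function \eqref{nA}.

\begin{theorem}\label{thm:main}
The following statements hold for all $A\in\cM_\kappa$.

\noindent{\rm(i)} For each $\delta>0$ there are $c_0(\delta)>0$ and $\ve_0(\delta)>0$ such that, for $0<\ve\le\ve_0(\delta)$,
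\[
r_A(\ve)\ge c(\ve,\delta)\,n_A(\delta)^{c_0(\delta)\log(1/\ve)},\qquad\text{where }c(\ve,\delta)>0 .
\]

\noindent{\rm(ii)} For each $\ve\in(0,1)$ there are $\eta(\ve)>0$ and $C(\ve)$ such that
\[
r_A(\ve)\le C(\ve)\,\big(1+n_A(\eta(\ve))\big)^{\frac\kappa2\log(8\kappa/\ve)} .
\]
\end{theorem}

Since $n_A(\delta)\le d$, the following classification is an immediate consequence.

\begin{corollary}\label{cor}
Let $A_d\in\cM_\kappa$ be a sequence of $d\times d$ matrices, and put
\[
\omega(\ve):=\limsup_{d\to\infty}\frac{\log r_{A_d}(\ve)}{\log d}.
\]

\noindent{\rm(i)} One has $\sup_dr_{A_d}(\ve)<\infty$ for all $\ve$ if and only if $\sup_dn_{A_d}(\delta)<\infty$ for all $\delta$.

\noindent{\rm(ii)} If $\log(1+n_{A_d}(\delta))=o(\log d)$ for all $\delta$, then $\omega(\ve)=0$ for all $\ve$.

\noindent{\rm(iii)} Otherwise there are $c,C>0$, with $c$ depending on the sequence, such that $c\log(1/\ve)\le\omega(\ve)\le C\log(1/\ve)$ for all sufficiently small $\ve$.
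\end{corollary}

In particular, a bound $r_{A_d}(\ve)\le C(\ve)d^q$ with $q$ independent of $\ve$ can hold only if it holds for every $q>0$.

\subsection{Lower bounds for other formats and for the Rouse matrix}
Part (i) of Theorem \ref{thm:main} comes from a stronger statement. It measures the error in $\LL_2$, allows degenerate sparse matrices, and concerns a single splitting of the variables. Put
\[
n_A(\delta,S):=\#\Big\{j\in S:\ \sum_{i\notin S}a_{ij}^2\ge\delta^2\Big\}.
\]

\begin{theorem}\label{thm:lower}
For each $\delta>0$ there are $c\in(0,1)$ and $C$ with the following property. Let $A\in\cM_\kappa\cup\cM_\kappa'$, let $S\subset\{1,\dots,d\}$, and let $m\ge2$ be even. Suppose that $n:=n_A(\delta,S)\ge(Cm)^m$. Then there is a smooth positive rank-one function $f$ such that the solution of \eqref{pde} satisfies
\[
\|u-g\|_0\le c^m\|f\|_1\quad\Longrightarrow\quad\rank_Sg\ge n^{m-1}.
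\]
\end{theorem}

After normalization in $\HH^1$, these data lie in the unit ball of each of the classes $\bar{\mathcal A}^\gamma(\HH^{-1},\HH^{-1+\zeta})$, $0<\zeta\le2$, of \cite{DDGS}. The dimension-independent regularity theorem for those classes therefore has no counterpart when $n_A(\delta)$ is unbounded for some $\delta$.

\begin{example}
The Rouse matrix $A=\tau\operatorname{tridiag}(-1,2,-1)$, $\tau>0$, belongs to $\cM_\kappa'$ for $\kappa=\max\{3,4\tau\}$. If $S$ is the set of even indices, then $n_A(\tau,S)=\lfloor d/2\rfloor$. For Hookean and for FENE chains, $\LL_2$ accuracy $c^m$ thus requires canonical rank at least $\lfloor d/2\rfloor^{m-1}$, once $d$ is large in terms of $m$.
\end{example}

\begin{example}
Let $d$ be a power of two and let $H$ be a symmetric Hadamard matrix. The eigenvalues of $A=2I+d^{-1/2}H$ are $1$ and $3$. Every binary dimension tree, in any ordering of the variables, has a node $S$ with $d/3\le\#S\le2d/3$, and then $n_A(1/2,S)\ge d/3$. Hence, for $d$ large in terms of $m$ and for each tree, there is a rank-one datum for which accuracy $c^m$ requires hierarchical rank at least $(d/3)^{m-1}$.
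\end{example}

\begin{example}
Let $A_d=I+P_d$, where $P_d$ is an orthogonal projection whose largest diagonal entry tends to zero. The squared norm of the $j$th row of $P_d$ equals its $j$th diagonal entry, so $\sup_dr_{A_d}(\ve)<\infty$ for every $\ve$. For instance, $P_d$ may average over blocks of about $\log d$ indices. Then $A_d$ has off-diagonal blocks with about $d/\log d$ singular values of order one.
\end{example}

\subsection{Joint dependence on the dimension and the accuracy}
The constant $C(\ve)$ in Theorem \ref{thm:main} is not explicit. For the worst case over all matrices it can be removed under a mild condition on a single factor:

\smallskip
\noindent{\bf(R)} {\it For $d=1$ and some $\zeta\in(0,1]$, the partial derivatives are bounded from $\HH^{1+s}$ to $\HH^s$ for $s=\pm\zeta$.}
\smallskip

The Gaussian measure satisfies (R), because differentiation lowers the index of a Hermite polynomial. So does the uniform measure on $(0,1)$, because the Sobolev scales defined by sine and cosine series coincide for $|s|<1/2$; see \cite[Ch.~1, \S11]{LM}.

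\begin{theorem}\label{thm:joint}
Assume {\bf(R)}. There are $c,C,\ve_0>0$ such that, for $0<\ve\le\ve_0$ and $d\ge1/\ve$,
\[
d^{\,c\log(1/\ve)}\le\sup_{A\in\cM_\kappa\cap\R^{d\times d}}r_A(\ve)\le d^{\,C\log(1/\ve)} .
\]
The lower bound holds without {\bf(R)}. It holds for the block diagonal matrix of \S\ref{sec:intro}, with a final block $(1)$ if $d$ is odd.
\end{theorem}

\section{Proofs of the Lower Bounds}\label{sec:lower}

Write $x^1$ for the first coordinate of $x\in\Omega$, and define
\[
\phi(x):=\tfrac14\Big(\arctan x^1-\int_\Omega\arctan y^1\dd\mu(y)\Big),\qquad\beta:=\int_\Omega\partial_1\phi\dd\mu,\qquad\psi:=\partial_1\phi-\beta .
\]
The functions $\phi$ and $\psi$ have mean zero. They and their gradients are smaller than one in absolute value, and $\psi\ne0$. Moreover $\beta>0$. This is the point at which the present problem differs from the periodic one, where every derivative has mean zero.

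Fix $A\in\cM_\kappa\cup\cM'_\kappa$, $S$ and $\delta$. Let $J\subset S$ be the set counted by $n=n_A(\delta,S)$. We write $\phi_j=\phi(x_j)$, $\psi_j=\psi(x_j)$, $\phi_I=\prod_{j\in I}\phi_j$ and $\psi_I=\prod_{j\in I}\psi_j$. For $j\in J$ we set
\[
\ell_j:=\sum_{i\notin S}a_{ij}\phi_i,\qquad w_j:=\psi_j\ell_j .
\]
We shall often use that $\sum_ia_{ij}^2\le\kappa^2$. Constants in this section may depend on $\delta$.

\subsection{The effect of one coupled variable}

\begin{lemma}\label{lem:one}
There are $b>0$ and $\sigma\ge1$ such that $\dup{w_j,R_\sigma\phi_j}\le-b/\sigma$ for all $j\in J$.
\end{lemma}

\begin{proof}
Since $\ell_j$ has mean zero and does not depend on $x_j$, we have $\dup{w_j,\phi_j}=0$ and
\begin{equation}\label{first}
\fa(\phi_j,w_j)=\beta\|\psi\|_0^2\sum_{i\notin S}a_{ij}^2\ge\beta\|\psi\|_0^2\delta^2=:2b .
\end{equation}
Also $\fa(w_j,w_j)\le2\kappa^3$.

We claim that for each $\theta>0$ there is $C_\theta$ such that
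\begin{equation}\label{rel}
|\fa(\phi_j,v)|\le\theta\,\fa(v,v)^{1/2}+C_\theta\|v\|_0,\qquad v\in\HH^1 .
\end{equation}
For $A\in\cM_\kappa$ this follows from Lemma \ref{lem:reg} with $E=\operatorname{span}\{1,\phi\}$ and $N=1$. For $A\in\cM'_\kappa$, take $\chi\in C_c^1(\Omega)$ with $0\le\chi\le1$, and let $\chi_j$ be the product of the $\chi(x_i)$ over the at most $\kappa$ indices $i$ with $a_{ij}\ne0$. Insert $1=(1-\chi_j)+\chi_j$ into the integral that defines $\fa(\phi_j,v)$. By the pointwise Cauchy--Schwarz inequality for $A$, the first part is at most $\kappa^{3/2}\|1-\chi\|_0\,\fa(v,v)^{1/2}$. The second part consists of at most $\kappa$ terms, and integration by parts bounds each of them by $C(\chi)\|v\|_0$. Choosing $\chi$ close to $1$ in $\LL_2$ proves \eqref{rel}.

The function $v_j:=\phi_j-R_\sigma\phi_j$ satisfies
\begin{equation}\label{vj}
\sigma\dup{v_j,w}+\fa(v_j,w)=\fa(\phi_j,w),\qquad w\in\HH^1 .
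\end{equation}
Taking $w=v_j$ and using \eqref{rel} gives $\fa(v_j,v_j)\le\theta^2+C_\theta^2/(2\sigma)$. We choose first $\theta$ and then $\sigma$ so that $|\fa(v_j,w_j)|\le b$. Now \eqref{first} and \eqref{vj} with $w=w_j$ yield $\sigma\dup{v_j,w_j}\ge b$. Since $\dup{w_j,\phi_j}=0$, this is the assertion.
\end{proof}

\subsection{The joint effect of many variables}
For $j_1,\dots,j_k\in J$, we remove the repeated variables from the product $\ell_{j_1}\cdots\ell_{j_k}$ and put
\[
\ell^\circ_{j_1\dots j_k}:=\sum_{\substack{i_1,\dots,i_k\notin S\\ \text{distinct}}}a_{i_1j_1}\cdots a_{i_kj_k}\,\phi_{i_1}\cdots\phi_{i_k}.
\]
This expression is symmetric in its indices, and we write $\ell^\circ_I$ when they are distinct and form the set $I$. The functions $\phi_{I'}$ are mutually orthogonal, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{wicknorm}
\|\ell^\circ_{j_1\dots j_k}\|_0\le\sqrt{k!}\,\kappa^k .
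\end{equation}

\begin{lemma}\label{lem:many}
There are $\gamma\in(0,1]$ and $C$ such that, for even $m\ge2$ and $n\ge(Cm)^m$,
\begin{equation}\label{corr}
\sum_{I\subset J,\ \#I=m}\dup{\psi_I\ell_I^\circ,R_1\phi_I}\ge\frac{\gamma^m}2\binom nm .
\end{equation}
\end{lemma}

\begin{proof}
Let $K(x,y):=n^{-1}\sum_{j\in J}w_j(x)\phi_j(y)$, and let $j_1,\dots,j_m$ be independent and uniformly distributed in $J$. Because $m$ is even, $K^m$ is nonnegative. By \eqref{kernel}, \eqref{dom}, Jensen's inequality and Lemma \ref{lem:one},
\begin{equation}\label{jensen}
\E\dup{w_{j_1}\cdots w_{j_m},R_1(\phi_{j_1}\cdots\phi_{j_m})}=\int K^m\dd\pi_1\ge\frac1\sigma\Big(\int K\dd\pi_\sigma\Big)^m\ge\gamma^m,
\end{equation}
where $\gamma:=\min\{1,b/\sigma^2\}$.

It remains to remove repetitions. Let $Q_i$ be the orthogonal projection onto the functions with mean zero in $x_i$. For $\mathbf j=(j_1,\dots,j_k)$, the function $Q_i\ell^\circ_{\mathbf j}$ collects the terms that contain $\phi_i$. Hence
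\[
\ell_j\ell^\circ_{\mathbf j}-\ell^\circ_{\mathbf j,j}=\sum_{i\notin S}a_{ij}\,\phi_i\,Q_i\ell^\circ_{\mathbf j}.
\]
Applying $\|A\|\le\kappa$ at each point of $D$, we obtain
\[
\sum_{j\in J}\|\ell_j\ell^\circ_{\mathbf j}-\ell^\circ_{\mathbf j,j}\|_0^2\le\kappa^2\sum_i\|Q_i\ell^\circ_{\mathbf j}\|_0^2=\kappa^2k\|\ell^\circ_{\mathbf j}\|_0^2 .
\]
In view of \eqref{wicknorm}, for $k<m$ this implies
\[
\E\|\ell_{j_{k+1}}\ell^\circ_{j_1\dots j_k}-\ell^\circ_{j_1\dots j_{k+1}}\|_0\le(\kappa\sqrt m)^{k+1}n^{-1/2}.
\]
The $\phi_i$ are independent, centered and bounded by one, so Khintchine's inequality gives $\|\ell_j\|_{\LL_{2m}}\le\kappa\sqrt{2m}$. We apply H\"older's inequality to the telescoping sum
\[
\ell_{j_1}\cdots\ell_{j_m}-\ell^\circ_{j_1\dots j_m}=\sum_{k=1}^{m-1}\big(\ell_{j_{k+1}}\ell^\circ_{j_1\dots j_k}-\ell^\circ_{j_1\dots j_{k+1}}\big)\ell_{j_{k+2}}\cdots\ell_{j_m},
\]
and find that its expected $\LL_1$ norm is at most $m(\kappa\sqrt{2m})^mn^{-1/2}$.

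We have $|\psi|\le1$ and $|R_1(\phi_{j_1}\cdots\phi_{j_m})|\le1$. Replacing $\ell_{j_1}\cdots\ell_{j_m}$ by $\ell^\circ_{j_1\dots j_m}$ therefore changes the left side of \eqref{jensen} by at most the last quantity. The tuples with a repeated index have probability at most $m^2/n$, so by \eqref{wicknorm} they then contribute at most $m^2(\kappa\sqrt m)^m/n$. For $n\ge(Cm)^m$ and $C$ large, these two errors add up to at most $\gamma^m/2$. The remaining expectation is $m!\,n^{-m}$ times the left side of \eqref{corr}, and $n^m/m!\ge\binom nm$.
\end{proof}

\subsection{From correlations to ranks}

\begin{lemma}\label{lem:rank}
Suppose that \eqref{corr} holds for some $\gamma\in(0,1]$ and $2\le m\le n$, and put $c:=\gamma/(2e\kappa)$. Then there is a smooth positive rank-one $f$ such that $\|R_1f-g\|_0\le c^m\|f\|_1$ implies
\[
\rank_Sg\ge\Big(\frac{c^2n}{2m}\Big)^m .
\]
\end{lemma}

\begin{proof}
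Let $B=\binom nm$ and $t=\sqrt{m/n}$. For signs $\xi\in\{\pm1\}^J$, with $\xi_I=\prod_{j\in I}\xi_j$, put
\[
f:=\prod_{j\in J}(1+t\xi_j\phi_j),\qquad W:=\sum_{I\subset J,\ \#I=m}\xi_I\psi_I\ell_I^\circ .
\]
The function $f$ is smooth, positive and of rank one, and $\|f\|_1^2\le(1+m)e^m\le e^{2m}$. The average of $\dup{W,R_1f}$ over all signs is $t^m$ times the left side of \eqref{corr}. Since $t^{2m}B\ge1$, we can fix the signs so that
\begin{equation}\label{big}
\dup{W,R_1f}\ge\tfrac12\gamma^m\sqrt B .
\end{equation}

We view $W$ as the kernel of an operator from functions of $(x_j)_{j\notin S}$ to functions of $(x_j)_{j\in S}$. The coefficient of $\phi_{I'}$ in $\ell^\circ_I$ is the permanent of $(a_{ij})_{i\in I',j\in I}$. The matrix of these permanents is a submatrix of $A^{\otimes m}$, written in the orthonormal basis of symmetrized unit vectors. Its norm is therefore at most $\kappa^m$. The families $(\psi_I)$ and $(\phi_{I'})$ are orthogonal, and their members have norm at most one. It follows that $W$ has operator norm at most $\kappa^m$. Its rank is at most $B$, so $\|W\|_0\le\kappa^m\sqrt B$.

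Let $g$ be as in the statement, with $r=\rank_Sg$ finite. Then $\|g\|_0\le2\|f\|_1$, and the trace norm of $g$ is at most $\sqrt r\|g\|_0$. Thus \eqref{big} gives
\[
\tfrac12\gamma^m\sqrt B\le\|W\|_0\|R_1f-g\|_0+|\dup{W,g}|\le(e\kappa)^m\big(c^m\sqrt B+2\sqrt r\big).
\]
As $\gamma=2e\kappa c$ and $m\ge2$, we conclude that $r\ge c^{2m}B/4\ge(c^2n/2m)^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Combine Lemmas \ref{lem:many} and \ref{lem:rank}, and note that $(c^2n/2m)^m\ge n^{m-1}$ when $n\ge(2m/c^2)^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (i)]
Choose $S$ uniformly at random. An index $j$ counted by $n_A(\delta)$ lies in $S$ with probability $1/2$. Independently of this, with probability at least $1/2$, the indices outside $S$ carry at least half of $\sum_{i\ne j}a_{ij}^2$. Hence $n_A(\delta/\sqrt2,S)\ge n_A(\delta)/4$ for some $S$.

Let $c$ and $C$ be the constants of Theorem \ref{thm:lower} for $\delta/\sqrt2$. For $\ve\le c^4$, let $m\ge4$ be the largest even integer with $c^m\ge\ve$. Then $m-1\ge\log(1/\ve)/(2\log(1/c))$. If $n_A(\delta)\ge4(Cm)^m$, the datum $f/\|f\|_1$ shows that $r_A(\ve)\ge(n_A(\delta)/4)^{m-1}$. Smaller values of $n_A(\delta)$ are covered by $r_A(\ve)\ge1$ and the choice of $c(\ve,\delta)$.
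\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:joint}]
Let $S=J$ consist of the first index of each $2\times2$ block, so that $n=\lfloor d/2\rfloor$. Here $\psi_I\ell^\circ_I=\prod_{j\in I}w_j$, and $e^{-t\fL}$ is the tensor product of the semigroups of the blocks. Hence, for even $m\le n$,
\[
\dup{\psi_I\ell_I^\circ,R_1\phi_I}=\int_0^\infty e^{-t}h(t)^m\dd t\ge\Big(\int_0^\infty e^{-t}h(t)^2\dd t\Big)^{m/2},\qquad h(t):=\dup{w_1,e^{-t\fL}\phi_1}.
\]
The function $h$ does not depend on $d$, and $h'(0)\ne0$ by \eqref{first}. Thus \eqref{corr} holds for all even $m\le n$. Apply Lemma \ref{lem:rank} with the largest even $m$ for which $c^m\ge\ve$. For small $\ve$ and $d\ge1/\ve$ we have $m\le C\log d$, so $m\le n$ and $c^2n/(2m)\ge\sqrt d$. This gives $r_A(\ve)\ge d^{m/2}$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{sec:upper}

In this section $A\in\cM_\kappa$, and $f$ has rank one with $\|f\|_0\le1$. In \S\S\ref{ss:gal}--\ref{ss:count} we prove Theorem \ref{thm:main}, (ii). There, constants may depend on $\ve$, but not on the threshold $\eta$, which is chosen last.

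\subsection{Reduction to a polynomial in a bounded operator}\label{ss:gal}
Let $E_M=\operatorname{span}\{e_0,\dots,e_M\}$ and $X_{M,N}=X(E_M,N)$.

\begin{lemma}\label{lem:tight}
For each $\theta>0$ there are $M$ and $N$ such that the $\HH^1$ distance from $u$ to $X_{M,N}$ is at most $\theta$, for all $d$, $A$ and $f$.
\end{lemma}

\begin{proof}
Call a family of functions, in any numbers of variables, \emph{tight} if it is bounded in $\HH^1$ and has the stated approximation property. If $e_\nu\notin X_{M,N}$, then $\Lambda_\nu\ge\min\{\lambda_{M+1},N\lambda_1\}$. Hence $\fB^{-1}$ maps families bounded in $\LL_2$ to tight families.

Let $v$ range over a bounded subset of $X_{M,N}$. By Lemma \ref{lem:reg}, $\fA v$ is the sum of a term that is uniformly bounded in $\LL_2$ and a term that is as small as we please in $\HH^{-1}$. It follows that the operators $U:=I-\kappa^{-1}\fB^{-1}\fA$ map tight families to tight families. Their norms on $\HH^1$ are at most $1-\kappa^{-2}$, so the series $u=\kappa^{-1}\sum_{l\ge0}U^l\fB^{-1}f$ converges uniformly. The solutions therefore form a tight family.
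\end{proof}

By Lemma \ref{lem:tight} and C\'ea's lemma, we can fix $M$ and $N$ so that the Galerkin solution $u_X$ in $X:=X_{M,N}$ satisfies $\|u-u_X\|_1\le\ve/4$. On $X$ the norms $\|\cdot\|_0$ and $\|\cdot\|_1$ are equivalent, uniformly in $d$. Let $Y:=E_M^{\otimes d}\supset X$, and let $P_X$ and $P_Y$ be the orthogonal projections.

Define $B$ on $E_M$ by $Be_k=\lambda_ke_k$. For $l=1,\dots,p$, let $G^l:E_M\to E_M$ be the partial derivative $\partial_l$ followed by the orthogonal projection. A subscript $j$ indicates that an operator acts on the $j$th factor. On $Y$, the form $\fa$ is represented by
\[
L:=\sum_ja_{jj}B_j+\sum_{l=1}^p\sum_{i\ne j}a_{ij}(G_i^l)^*G_j^l .
\]
The operator $T:=\fB^{-1}P_X(I+L)$ on $X$ is self-adjoint in $\HH^1$, with spectrum in $[\kappa^{-1},\kappa]$. Moreover $Tu_X=\fB^{-1}P_Xf$ and $\|u_X\|_1\le\kappa\|P_Xf\|_0$.

Put $k:=\lfloor\frac\kappa2\log(8\kappa/\ve)\rfloor$. Chebyshev polynomials provide a polynomial $q$ of degree $k$ with $|1-xq(x)|\le2e^{-2(k+1)/\kappa}\le\ve/(4\kappa)$ on $[\kappa^{-1},\kappa]$. Consequently
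\begin{equation}\label{v}
v:=q(T)\fB^{-1}P_Xf\quad\text{satisfies}\quad\|u-v\|_1\le\ve/2 .
\end{equation}

Write $P_Yf=c\bigotimes_j(\alpha_j+y_j)$, where $|c|\le1$, the $y_j\in E_M$ have mean zero, and $\alpha_j^2+\|y_j\|_0^2=1$. With $V:=\sum_j\|y_j\|_0^2$, we have
\[
\|P_Xf\|_0^2\le2^N\prod_j\big(\alpha_j^2+\tfrac12\|y_j\|_0^2\big)\le2^Ne^{-V/2}.
\]
If $V$ exceeds a suitable constant $V_0$, then $\|u\|_1\le\ve$ and there is nothing to prove. We therefore assume that $V\le V_0$.

Call an index $j$ \emph{heavy} if $\sum_{i\ne j}a_{ij}^2\ge\eta^2$ or $\|y_j\|_0^2>1/2$, and \emph{light} otherwise. From now on $J$ denotes the set of heavy indices, so that
\begin{equation}\label{heavy}
\#J\le n_A(\eta)+2V_0 .
\end{equation}

\subsection{Replacing the light variables by oscillators}
For each $j$ we introduce formal variables $z_j=(z_{j,1},\dots,z_{j,M})$. In the $j$th factor we identify $e_0$ with $1$ and $e_a$ with $z_{j,a}$. Let $\tilde Y$ be the space of formal power series in all these variables that are affine in $z_j$ for each heavy $j$. Then $Y$ is the subspace of series that are affine in every $z_j$.

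We use the inner product of Bargmann \cite{Ba}, in which monomials are orthogonal and $\|z^{\mathbf n}\|^2=\mathbf n!$. It extends the $\LL_2$ inner product of $Y$, and multiplication by a variable is adjoint to differentiation with respect to it. We need the following projections, all of which act by discarding monomials:
\begin{itemize}
\item $\Pi_j$ keeps the monomials of degree at most one in $z_j$, and $\Pi:=\prod_j\Pi_j$ projects onto $Y$;
\item $Q_j$ keeps the monomials of positive degree in $z_j$;
\item $P$ keeps the monomials of total degree at most $N$.
\end{itemize}
Put $\tilde X:=P\tilde Y$. Then $X=\Pi\tilde X$, and
\begin{equation}\label{number}
\sum_j\|Q_jw\|^2\le N\|w\|^2,\qquad w\in\tilde X .
\end{equation}

We now extend the operators to $\tilde Y$. Let $\tilde B_j:=\sum_a\lambda_az_{j,a}\,\partial/\partial z_{j,a}$. For heavy $j$ let $\tilde G^l_j:=G^l_j$, and for light $j$ let
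\[
\tilde G_j^l:=\sum_{a=1}^M\dup{G^le_a,e_0}\frac{\partial}{\partial z_{j,a}} .
\]
Define $\tilde L$ by the same formula as $L$, using $\tilde B_j$ and $\tilde G_j^l$. Put $\tilde\fB:=I+\sum_j\tilde B_j$ and $\tilde T:=\tilde\fB^{-1}P(I+\tilde L)$.

\begin{lemma}\label{lem:lift}
As operators on $\tilde X$, one has $\|\tilde T\|\le C$ and $\|\Pi\tilde T-T\Pi\|\le C\eta$.
\end{lemma}

\begin{proof}
We treat each $l$ separately and drop it from the notation. The operators $\tilde G_j$ and $G_j\Pi_j$ are bounded on $\tilde X$, and they vanish on the kernel of $Q_j$ because $Ge_0=0$. By \eqref{number}, for $w\in\tilde X$,
\begin{equation}\label{row}
\sum_j\|\tilde G_jw\|^2+\sum_j\|G_j\Pi w\|^2\le C\|w\|^2 .
\end{equation}
The off-diagonal part of $A$ has norm at most $\kappa$, and $0\le\sum_ja_{jj}\tilde B_j\le\kappa N\lambda_M$ on $\tilde X$. This proves the first estimate.

The projection $\Pi$ commutes with $P$ and with each $\tilde B_j$, and $\tilde B_j=B_j$ on $Y$. For the second estimate it therefore suffices to bound
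\[
\Delta:=\sum_{i\ne j}a_{ij}\big(\dup{\tilde G_jw,\tilde G_iw'}-\dup{G_j\Pi w,G_iw'}\big),\qquad w\in\tilde X,\quad w'\in X .
\]
Put $Z_j:=\Pi_j\tilde G_j-G_j\Pi_j$, which vanishes for heavy $j$. For light $j$, we examine $Z_j$ according to the degree in $z_j$. It vanishes in degree zero and in degrees above two. It maps degree two into degree one. It also maps degree one into degree one, because the constant terms cancel by the definition of $\tilde G_j$. Thus $Z_j=Q_jZ_jQ_j$ and $\|Z_j\|\le C$.

Since $\tilde G_iw'=G_iw'+Z_iw'\in Y$ and $\Pi\tilde G_j=G_j\Pi+\Pi Z_j$, we have
\[
\Delta=\sum_{j\notin J}\Big\langle Z_jw,\sum_{i\ne j}a_{ij}\tilde G_iw'\Big\rangle+\sum_{i\notin J}\Big\langle\sum_{j\ne i}a_{ij}G_j\Pi w,Z_iw'\Big\rangle .
\]
In the first sum, $Q_j$ commutes with $\tilde G_i$ for $i\ne j$, so $w$ and $w'$ may be replaced by $Q_jw$ and $Q_jw'$. As $j$ is light, the Cauchy--Schwarz inequality and \eqref{row} give
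\[
\Big\|\sum_{i\ne j}a_{ij}\tilde G_iQ_jw'\Big\|\le C\eta\|Q_jw'\| .
\]
By \eqref{number}, the first sum is at most $C\eta\sum_j\|Q_jw\|\|Q_jw'\|\le C\eta\|w\|\|w'\|$ in absolute value. The second sum is estimated in the same way.
\end{proof}

We regard $y_j$ as a linear form in $z_j$ and define
\[
\tilde f:=c\prod_{j\in J}(\alpha_j+y_j)\prod_{j\notin J}\alpha_j\exp(y_j/\alpha_j),\qquad\tilde v:=q(\tilde T)\tilde\fB^{-1}P\tilde f .
\]
Then $\Pi\tilde f=P_Yf$. Since $\alpha_j^2\ge1/2$ for light $j$, we also have $\|\tilde f\|^2\le e^{2V_0}$. Applying Lemma \ref{lem:lift} to each power of $\tilde T$ gives $\|\Pi\tilde v-v\|_1\le C\eta$. We now fix $\eta=\eta(\ve)$ so that, by \eqref{v},
\begin{equation}\label{close}
\|u-\Pi\tilde v\|_1\le3\ve/4 .
\end{equation}

\subsection{Counting the rank}\label{ss:count}
Call a series \emph{simple} if it is the product of a scalar, one affine function of $z_j$ for each heavy $j$, and the exponential of a linear form in the light variables. The series $\tilde f$ is simple, and $\Pi$ maps simple series to tensors of rank at most one. Let $\cC_r$ be the closure, under convergence of each coefficient, of the set of sums of $r$ simple series. All the operators below are continuous for this convergence.

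Suppose that $U(t)$ is a differentiable family of operators that preserve simple series. Difference quotients show that $U'(0)$ maps $\cC_r$ into $\cC_{2r}$, a device familiar from \cite{BM}. Thus each of the following operators maps $\cC_r$ into $\cC_{2r}$:
\begin{itemize}
\item[(a)] a sum $\sum_{j\in J}T_j$ of operators on single heavy factors, by taking $U(t)=\prod_{j\in J}(I+tT_j)$;
\item[(b)] multiplication by a linear form $h$ in the light variables, by taking $U(t)=e^{th}$;
\item[(c)] a combination of the operators $z_{i,a}\,\partial/\partial z_{j,b}$ with $i$ and $j$ light, by taking for $U(t)$ a linear substitution of the light variables.
\end{itemize}
In addition, an operator on one heavy factor preserves simple series, and so does a directional derivative in the light variables.

The terms of $\tilde L$ that involve only light indices form a single operator of type (c). The diagonal terms with a heavy index form one of type (a). The remaining terms are, for each $l$,
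\[
\sum_{i\in J}(\tilde G_i^l)^*\Big(\sum_{j\ne i}a_{ij}\tilde G^l_j\Big)+\sum_{j\in J}\Big(\sum_{i\notin J}a_{ij}(\tilde G_i^l)^*\Big)\tilde G^l_j .
\]
Hence $I+\tilde L$ maps $\cC_r$ into $\cC_{C(1+\#J)r}$.

For $t\in\R^M$, the substitution $z_{j,a}\mapsto t_az_{j,a}$, applied for all $j$, also preserves simple series. The operator $\tilde\fB^{-1}P$ is a linear combination of its Taylor coefficients of order at most $N$ at $t=0$. Each of these is a limit of difference quotients with at most $2^N$ nodes. So $\tilde\fB^{-1}P$ maps $\cC_r$ into $\cC_{Cr}$.

Since $q$ has degree $k$, we conclude that $\tilde v\in\cC_r$ with $r\le C(1+\#J)^k$. Therefore $\Pi\tilde v$ is a limit of tensors of rank at most $r$ in the finite-dimensional space $Y$. Together with \eqref{heavy} and \eqref{close}, this proves Theorem \ref{thm:main}, (ii). \qed

\begin{remark}
Suppose that $A\in\cM_\kappa$ is tridiagonal and $S=\{1,\dots,i\}$. Then $I+L$ is a sum of $2+2p$ operators of product form with respect to $S$. By the argument with Taylor coefficients, $\fB^{-1}P_X$ increases $\rank_S$ on $Y$ by at most a constant factor. All tensor train ranks of the function $v$ in \eqref{v} are therefore bounded independently of $d$, in agreement with \cite{KU}. If the off-diagonal entries of $A$ stay away from zero, the canonical rank nevertheless falls under case (iii) of Corollary \ref{cor}. These solutions separate the two formats by more than any fixed power of $d$.
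\end{remark}

\subsection{Proof of the upper bound in Theorem \ref{thm:joint}}
This is a more direct application of the iteration principle. Constants no longer depend on $\ve$. We first show that
\begin{equation}\label{shift}
\sum_j\|\nabla_jv\|_s^2\le C\|v\|_{1+s}^2,\qquad s=\pm\zeta .
\end{equation}
Fix $j$ and the indices $\nu_i$, $i\ne j$, and put $\Lambda=1+\sum_{i\ne j}\lambda_{\nu_i}$. Let $B$ now denote the operator $e_a\mapsto\lambda_ae_a$ on the whole factor space. For $y=\sum_ay_ae_a$ we claim that
\[
\|(\Lambda+B)^{s/2}\nabla y\|_0^2\le C\sum_a\lambda_a(\Lambda+\lambda_a)^sy_a^2 .
\]
We may assume that $y_0=0$. For $s=\zeta$, use $(\Lambda+B)^\zeta\le\Lambda^\zeta+B^\zeta$ and (R). For $s=-\zeta$, split $y$ into the parts with $\lambda_a\le\Lambda$ and $\lambda_a>\Lambda$. On the first part use $(\Lambda+B)^{-\zeta}\le\Lambda^{-\zeta}$, and on the second use $(\Lambda+B)^{-\zeta}\le(1+B)^{-\zeta}$ and (R). Summing over the other indices and over $j$ gives \eqref{shift}. It follows that $\fA:\HH^{1+\zeta}\to\HH^{-1+\zeta}$ is bounded, uniformly in $d$ and $A$.

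Consider the iteration $u_{l+1}=u_l+\kappa^{-1}\fB^{-1}(f-\fA u_l)$ with $u_0=0$. It reaches accuracy $\ve/2$ after $k\le C\log(1/\ve)$ steps, and its residuals satisfy $\|f-\fA u_l\|_{-1+\zeta}\le C^l$. For $0<\tau<1$, we replace $\fB^{-1}$ by
\[
F:=\tau\sum_{i=1}^{\lceil\tau^{-2}\rceil}e^{-i\tau\fB},
\]
which is a sum of tensor product operators. Summing the geometric series shows that the symbol of $F$ satisfies
\[
0\le1-\Lambda F(\Lambda)\le\min\{1,\tau\Lambda\}+e^{-1/\tau},\qquad\Lambda\ge1,
\]
and that $F(\Lambda)\ge0$. Hence $\|F\|_{\HH^{-1}\to\HH^1}\le1$ and $\|\fB^{-1}-F\|_{\HH^{-1+\zeta}\to\HH^1}\le C\tau^{\zeta/2}$.

The $\HH^1$ distance $\epsilon_l$ between the exact and the modified iterates satisfies $\epsilon_{l+1}\le2\epsilon_l+C^{l+1}\tau^{\zeta/2}$. Thus $\epsilon_k\le\ve/2$ if $\tau$ is a sufficiently large fixed power of $\ve$. Since $\fA$ is a sum of at most $pd^2+1$ tensor product operators, the $k$th modified iterate has rank at most $(Cd^2\tau^{-2})^k$. For $d\ge1/\ve$ this is at most $d^{\,C\log(1/\ve)}$. \qed

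\section{Concluding Remarks}\label{sec:concl}

The comparison of \eqref{mc} with Theorem \ref{thm:joint} shows that the tensor-sparsity of solutions is not determined by the differential expression. With the same matrix, the rank is $O(\ve^{-2})$ on the torus, whereas on the cube with the Neumann condition it obeys no polynomial bound in $d$ and $1/\ve$. The cause is visible in \eqref{first}. A derivative can have nonzero mean, so exciting $x_j$ also excites the variables coupled to it, even if the data do not depend on them.

Our results have the following limitations. The upper bounds require uniform ellipticity, so for the Rouse matrix, whose condition number grows like $d^2$, we have proved only the lower bound. They are statements about approximability, and they control neither the sizes of the rank-one summands nor the cost of finding them. In Theorem \ref{thm:lower} the datum depends on $A$ and $S$, so for hierarchical formats the tree is fixed before the datum is chosen. Finally, Theorem \ref{thm:main} does not quantify $C(\ve)$ and $\eta(\ve)$. It remains open whether an algebraic bound on $n_A(\delta)$ in terms of $1/\delta$ implies an algebraic bound on $r_A(\ve)$ in terms of $1/\ve$, uniformly in $d$.

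\end{document}
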